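# The optimal radius for variational inequalities in small balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space of dimension at least two, with modulus of convexity $\delta$, and put $\kappa=\liminf_{\varepsilon\to0^+}8\delta(\varepsilon)/\varepsilon^2$. Let $\Phi$ be an $L$-Lipschitzian map from $\{x\in X:\|x\|\le\rho\}$ into $X^*$. We show that, whenever
$$0<r\le\min\left\{\rho,\ \frac{\kappa}{2+\kappa}\,\frac{\|\Phi(0)\|}{L}\right\},$$
exactly one point $x^*$ of norm $r$ satisfies
$$\max\{\langle\Phi(x^*),x^*-y\rangle,\ \langle\Phi(y),x^*-y\rangle\}<0$$
for every $y\ne x^*$ with $\|y\|\le r$. The constant $\kappa/(2+\kappa)$, which is $1/3$ in Hilbert spaces, is the best possible in each space $X$, even for $C^\infty$ maps. We also characterize the Banach spaces in which $\Phi(0)\neq0$ forces such a point to exist for all small $r$, and we prove an almost-everywhere version for arbitrary finite-dimensional norms.

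## 1. INTRODUCTION

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $\langle\cdot,\cdot\rangle$ is the pairing between $X^*$ and $X$. We write
$$B_r=\{x\in X:\|x\|\le r\},\qquad S_r=\{x\in X:\|x\|=r\}.$$

A map $\Phi:B_r\to X^*$ gives rise to two problems in the unknown $x_0\in B_r$. These are the Stampacchia inequality
$$\sup_{y\in B_r}\langle\Phi(x_0),x_0-y\rangle\le0\tag{1}$$
and the Minty inequality
$$\sup_{y\in B_r}\langle\Phi(y),x_0-y\rangle\le0.\tag{2}$$
They have the same solutions if $\Phi$ is continuous and monotone ([10]). Without monotonicity, (1) may have no solution even for a continuous affine operator on a Hilbert space ([8]).

We call $x^*\in S_r$ a *strict solution* for $\Phi$ in $B_r$ if
$$\max\{\langle\Phi(x^*),x^*-y\rangle,\ \langle\Phi(y),x^*-y\rangle\}<0\qquad\text{for all }y\in B_r\setminus\{x^*\}.$$
Taking $y=x^*$ in (1) and (2) shows that a strict solution is the only solution of either problem. In particular, it is unique. Its existence forces $\Phi(0)\ne0$.

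Ricceri ([11], Theorem 2.2) found strict solutions for non-monotone maps in Hilbert spaces. He assumed that $\Phi$ is $C^1$ on $B_\rho$, that $\Phi'$ is Lipschitzian with constant $\gamma$, and that the functions $x\mapsto\langle\Phi(x),x-y\rangle$ are weakly lower semicontinuous. His range of radii is
$$0<r\le\min\left\{\rho,\frac{\sigma}{4(\theta+\rho\gamma)}\right\},\qquad \theta=\sup_{B_\rho}\|\Phi'\|,\quad \sigma=\inf_{y\in B_\rho}\|\Phi(0)-\Phi'(0)^*y\|\le\|\Phi(0)\|.\tag{3}$$
In [12] he removed the semicontinuity hypothesis and kept the range (3). Cammaroto and Cubiotti ([3]) then obtained strict solutions in small balls for $C^{1,1}$ maps on Banach spaces whose norm satisfies convexity and differentiability conditions.

This leaves three questions: how regular $\Phi$ must be, how large $r$ can be, and which spaces are admissible.

Our main result, Theorem 2.2, assumes only that $\Phi$ is Lipschitzian and gives the optimal radius in every Banach space. It requires no differentiability of $\Phi$ or of the norm. In the setting of (3), it replaces $\sigma/(4(\theta+\rho\gamma))$ by $\|\Phi(0)\|/(3\theta)$. Theorem 2.3 shows that the qualitative statement of [3], [11] and [12] is true in $X$ exactly when the norm of $X^*$ has a locally Lipschitzian derivative away from $0$. In that case, continuity and a one-sided Lipschitz condition on $\Phi$ suffice. Theorem 2.4 describes what remains true for an arbitrary norm in finite dimension.

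Several ingredients have precedents. The fixed point map in the proof of Theorem 2.2 is the full-step conditional gradient iteration. Balashov, Polyak and Tremba ([1]) proved its linear convergence for gradients on strongly convex Euclidean sets, where support points depend on the normal in a Lipschitzian way ([14]). For convex subsets of Hilbert spaces, the passage from the behaviour of the modulus of convexity at $0$ to a global property is due to Balashov and Repovš ([2]) and to Weber and Reißig ([15]). Theorem 2.1 makes such a passage for the ball of an arbitrary norm, with no loss in the constant. This is the step that yields the exact radius outside Hilbert spaces.

## 2. RESULTS

Put
$$\delta(\varepsilon)=\inf\left\{1-\frac{\|x+y\|}{2}:x,y\in B_1,\ \|x-y\|\ge\varepsilon\right\},\qquad \kappa=\liminf_{\varepsilon\to0^+}\frac{8\delta(\varepsilon)}{\varepsilon^2}.$$
We use the following classical facts ([9], Section 1.e). The infimum does not change if it is restricted to $x,y\in S_1$ with $\|x-y\|=\varepsilon$. One always has $\kappa\le1$, with equality in Hilbert spaces. In $L^p$, $\kappa=p-1$ for $1<p\le2$ and $\kappa=0$ for $p>2$. If $\kappa>0$, then $X$ is uniformly convex, hence reflexive and strictly convex.

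For $x\ne0$, let $J(x)=\{g\in X^*:\|g\|=1,\ \langle g,x\rangle=\|x\|\}$. For $\eta>0$, define
$$\mu(\eta)=\inf\left\{\frac{2(1-\langle g,y\rangle)}{\|y-x\|^2}:\ x\in S_1,\ g\in J(x),\ y\in B_1,\ 0<\|y-x\|\le\eta\right\}.$$
The function $\mu$ is finite, non-negative and non-increasing.

Our starting point is geometric.

**THEOREM 2.1.** – *The following assertions hold:*

$(a)$ $\ \lim_{\eta\to0^+}\mu(\eta)=\kappa$;

$(b)$ *for all $x,y\in B_1$, the segment $[x,y]$ contains a point $z$ with $\|z\|\le1-\frac\kappa8\|x-y\|^2$;*

$(c)$ $\ \mu(\eta)\ge\kappa/4$ *for all $\eta>0$.*

PROOF. $(a)$ Denote the limit by $\mu_0$. Let $x,y\in S_1$ with $\|x-y\|=\varepsilon\in\,]0,2[$. Put $m=(x+y)/2$ and $z=m/\|m\|$, and take $g\in J(z)$. Since $\|z-m\|=1-\|m\|\le\varepsilon/2$, both $x$ and $y$ are within distance $\varepsilon$ of $z$. Hence
$$1-\|m\|=\frac{1-\langle g,x\rangle}2+\frac{1-\langle g,y\rangle}2\ge\frac{\mu(\varepsilon)}4\left(\|x-z\|^2+\|y-z\|^2\right)\ge\frac{\mu(\varepsilon)\varepsilon^2}8 .$$
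This gives $\mu_0\le\kappa$.

For the reverse inequality, let $0<k<\kappa$. Take $\eta\le1$ so small that $\delta(\varepsilon)\ge k\varepsilon^2/8$ on $]0,\eta]$. Let $x,g,y$ be as in the definition of $\mu(\eta)$, and put $d=\|y-x\|$. The point
$$y'=\frac{x+y}2+\frac{kd^2}8\,x$$
belongs to $B_1$, and $\frac d2\left(1-\frac{k\eta}4\right)\le\|y'-x\|\le d$. Therefore
$$\frac{1-\langle g,y\rangle}2-\frac{kd^2}8=1-\langle g,y'\rangle\ge\frac{\mu(\eta)d^2}8\left(1-\frac{k\eta}4\right)^2 .$$
Multiply by $4/d^2$, take the infimum over $x,g,y$, and let $\eta\to0$. We obtain $\mu_0\ge k/2+\mu_0/2$, that is, $\mu_0\ge k$.

$(b)$ We may assume that $\kappa>0$ and $x\ne y$. By continuity, we may also assume that $\|x\|,\|y\|<1$. Put $a=\|x-y\|/2$ and fix $k\in\,]0,\kappa[$, so that $k<1$. It suffices to find a point of $[x,y]$ whose norm is at most $q_0:=1-ka^2/2$. To do this, we show that a suitable parabolic arc from $x$ to $y$ stays in $B_1$.

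Let $m=(x+y)/2$ and $u=(y-x)/(2a)$, choose $h\in J(u)$, and set
$$b_0=\langle h,m\rangle,\qquad e=\frac{m-b_0u}{q_0},\qquad\beta=\frac{b_0}{1-ka^2/6}.$$
Then $\langle h,e\rangle=0$. Since $b_0-a=\langle h,x\rangle$ and $b_0+a=\langle h,y\rangle$, we have $|b_0|<1-a$. It follows that
$$|\beta|\le1,\qquad|\beta|a\le\tfrac65a(1-a)\le\tfrac3{10}.\tag{4}$$
For $s\in[-a,a]$ and $\tau\in[0,1]$, define
$$b(s)=\beta+s-\frac{k\beta}6s^2,\qquad q(s)=1-\frac k2s^2,\qquad\zeta_\tau(s)=b(s)u+\tau q(s)e .$$
By (4), $b$ is increasing, and $b(\pm a)=b_0\pm a$. Thus the arc $\zeta_0$ lies in the open unit ball. Also $\zeta_1(-a)=x$ and $\zeta_1(a)=y$. By convexity, the endpoints of every arc $\zeta_\tau$ lie in the open unit ball.

Let $\tau$ be the largest number in $[0,1]$ for which $\zeta_\tau$ lies in $B_1$, and suppose that $\tau<1$. By maximality, $\|\zeta_\tau(s)\|=1$ for some $s\in\,]-a,a[$. Choose $g\in J(\zeta_\tau(s))$, and put $A=\langle g,u\rangle$ and $C=\tau\langle g,e\rangle$. The quadratic polynomial $\langle g,\zeta_\tau(\cdot)\rangle=Ab+Cq$ attains its maximum $1$ at $s$, so
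$$Ab(s)+Cq(s)=1,\qquad Ab'(s)+Cq'(s)=0.$$
Put $\xi=k\beta s/3$. By (4), $|\xi|\le1/10$ and $9\xi^2\le ks^2$. A direct computation gives
$$b'(s)=1-\xi,\qquad W:=b'(s)q(s)-b(s)q'(s)=1+2\xi+\frac k2s^2>0 .$$
Hence $A=-q'(s)/W$ and $C=b'(s)/W$, and so $Ab''+Cq''=-k/W$. For small $t\ne0$, we therefore have
$$1-\langle g,\zeta_\tau(s+t)\rangle=\frac{kt^2}{2W}.$$
Applying $h$, we also get
$$\|\zeta_\tau(s+t)-\zeta_\tau(s)\|\ge|b(s+t)-b(s)|.$$
Letting $t\to0$ and using $(a)$, we find $\kappa\le k/(Wb'(s)^2)$. However,
$$Wb'(s)^2\ge(1-\xi)^2\left(1+2\xi+\tfrac92\xi^2\right)=1+\xi^2\left(\tfrac32-7\xi+\tfrac92\xi^2\right)\ge1 .$$
This contradicts $k<\kappa$.

So $\tau=1$, and $\zeta_1(0)=\beta u+e\in B_1$. The point
$$q_0\zeta_1(0)=m-\frac{k\beta a^2}3\,u$$
belongs to $[x,y]$ and has norm at most $q_0$.

$(c)$ Let $x\in S_1$, $g\in J(x)$ and $y\in B_1$. If $z$ is given by $(b)$, then $\langle g,y\rangle\le\langle g,z\rangle\le1-\frac\kappa8\|x-y\|^2$. $\quad\triangle$

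We can now determine the optimal radius.

**THEOREM 2.2.** – *Let $\rho,L>0$, and let $\Phi:B_\rho\to X^*$ be Lipschitzian with constant $L$. Then $\Phi$ has a strict solution in $B_r$ for every $r\in\,]0,\rho]$ such that*
$$2Lr\le\kappa\inf_{x\in B_r}\|\Phi(x)\|.\tag{5}$$
*In particular, this is so whenever*
$$0<r\le\min\left\{\rho,\ \frac\kappa{2+\kappa}\,\frac{\|\Phi(0)\|}L\right\}.\tag{6}$$

*The constant in (6) is optimal, whatever $X$ is. Namely, for every $C>\kappa/(2+\kappa)$ there is a map $\Phi:B_1\to X^*$, Lipschitzian with constant $1$, which satisfies $C\|\Phi(0)\|>1$ and has no strict solution in $B_1$. This map can be chosen with the following property:*

$(R)$ *$\Phi$ is $C^\infty$, each of its derivatives is bounded, and $\Phi$ is continuous from the weak topology of $B_1$ to the norm topology of $X^*$.*

Property $(R)$ makes $x\mapsto\langle\Phi(x),x-y\rangle$ weakly continuous on $B_1$. So the constant is optimal also under the regularity and semicontinuity hypotheses of [11].

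PROOF. Since $\|\Phi(x)\|\ge\|\Phi(0)\|-Lr$ on $B_r$, (6) implies (5). Assume (5), so that $\kappa>0$. Replacing $\Phi$ by $x\mapsto\Phi(rx)/(Lr)$, we reduce to the case
$$r=L=1,\qquad\|\Phi(x)\|\ge2/\kappa\quad\text{for all }x\in B_1 .$$
For $x\in B_1$, let $T(x)\in S_1$ be the unique minimum point of the functional $\Phi(x)$ on $B_1$. Thus $-\Phi(x)/\|\Phi(x)\|\in J(T(x))$.

We claim that $T$ is Lipschitzian with constant $1/2$. Suppose that $D:=\|T(x)-T(x')\|>0$. The definition of $\mu$ gives
$$\langle\Phi(x),T(x')-T(x)\rangle\ge\frac{\mu(D)}\kappa D^2,$$
and the same inequality holds with $x$ and $x'$ interchanged. Adding the two, we obtain
$$D\le\frac\kappa{2\mu(D)}\|x-x'\|.$$
By Theorem 2.1$(c)$, $D\le2\|x-x'\|$. Consequently,
$$\|T(x)-T(x')\|\le\frac\kappa{2\mu(2\eta)}\|x-x'\|\qquad\text{if }\|x-x'\|\le\eta .$$
By subdividing segments, this estimate extends to all $x,x'\in B_1$. The claim follows from Theorem 2.1$(a)$ on letting $\eta\to0$.

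Let $x^*\in S_1$ be the fixed point of $T$, and let $y\in B_1\setminus\{x^*\}$. The definition of $T$ gives $\langle\Phi(x^*),x^*-y\rangle<0$. To prove the other inequality, put $d=\|y-x^*\|$ and, for $t\in[0,1]$,
$$y_t=x^*+t(y-x^*),\qquad g_t=\Phi(y_t),\qquad z_t=T(y_t),$$
$$\varphi(t)=\max_{z\in B_1}\langle g_t,x^*-z\rangle=\langle g_t,x^*-z_t\rangle=\langle g_t,x^*\rangle+\|g_t\| .$$
Then $z_0=x^*$ and $\varphi(0)=0$. For $s<t$,
$$\varphi(t)-\varphi(s)\le\langle g_t-g_s,x^*-z_t\rangle\le(t-s)\,d\,\|z_t-z_0\| .$$
Passing to the limit in Riemann sums, we get $\varphi(1)\le d\int_0^1\|z_t-z_0\|\,dt$.

Now $\|z_t-z_0\|\le td/2$, and this inequality is strict at $t=1$. Indeed, $z_{1/2}$ is within distance $d/4$ of both $z_0$ and $z_1$. If $\|z_1-z_0\|=d/2$, strict convexity would give $z_{1/2}=(z_0+z_1)/2$, which does not belong to $S_1$. Since $t\mapsto z_t$ is continuous, we conclude that
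$$\varphi(1)<d^2/4.\tag{7}$$

Suppose that $\langle\Phi(y),x^*-y\rangle\ge0$. Then $\langle g_1,x^*\rangle\ge\langle g_1,z\rangle$ for all $z\in[x^*,y]$. Choosing $z$ as in Theorem 2.1$(b)$, we find
$$\varphi(1)\ge\|g_1\|(1-\|z\|)\ge\frac2\kappa\cdot\frac{\kappa d^2}8=\frac{d^2}4,$$
against (7). Hence $x^*$ is a strict solution.

We turn to optimality, where $\kappa=0$ is allowed. Given $C>\kappa/(2+\kappa)$, choose $k>\kappa$ and $\eta\in\,]0,\frac12[$ with
$$C\left(\frac2k+1-2\eta\right)>1 .$$
Since $\mu(\eta)\le\kappa<k$, there are $x\in S_1$, $g\in J(x)$ and $y\in B_1$ such that
$$0<d:=\|y-x\|\le\eta,\qquad1-\langle g,y\rangle<\frac k2d^2 .$$
Choose $h\in J(y-x)$. Give $\mathbf R^2$ the maximum norm $|\cdot|$, and put $Qz=(\langle g,z\rangle,\langle h,z\rangle)$. Then $|Qz|\le\|z\|$, $|Qx|=1$ and $|Qy-Qx|=d$. For $v\in\mathbf R^2$, define
$$\alpha_1(v)=(|v-Qx|-2d)^+,\qquad\alpha_2(v)=(d-|v-Qy|)^+,$$
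$$F(v)=-\left(\frac2k+\alpha_1(v)\right)g-\alpha_2(v)h .$$
The functions $\alpha_1,\alpha_2$ are Lipschitzian with constant $1$ and are never positive at the same point. If $\alpha_1(v)>0$ and $\alpha_2(v')>0$, then
$$\alpha_1(v)+\alpha_2(v')=|v-Qx|-d-|v'-Qy|\le|v-v'| .$$
It follows that $F:\mathbf R^2\to X^*$ is Lipschitzian with constant $1$. Moreover,
$$F(Qx)=-\frac2kg,\qquad\|F(0)\|=\frac2k+1-2d,\qquad\langle F(Qy),x-y\rangle=d^2-\frac2k(1-\langle g,y\rangle)>0 .$$

Let $F_\varepsilon$ be a standard mollification of $F$, and set
$$\Phi(z)=F_\varepsilon(Qz)-F_\varepsilon(Qx)+F(Qx).$$
This map is Lipschitzian with constant $1$ and has property $(R)$. Since $F_\varepsilon\to F$ uniformly, for small $\varepsilon$ we have $C\|\Phi(0)\|>1$ and $\langle\Phi(y),x-y\rangle>0$. As $\Phi(x)=-\frac2kg$, the point $x$ solves (1) in $B_1$, but it does not solve (2). So there is no strict solution in $B_1$. $\quad\triangle$

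REMARK 2.1. The optimal constant in (6) is $\frac13$ in Hilbert spaces and $\frac{p-1}{p+1}$ in $L^p$ for $1<p\le2$. Theorem 2.2 also improves Theorem 2.4 of [11]. If $\kappa>0$, if $\Psi:B_\rho\to X^*$ is Lipschitzian with constant $L>0$, and if $\|w-\Psi(0)\|\ge(1+2/\kappa)L\rho$, then $\Psi-w$ has a strict solution in $B_r$ for every $r\in\,]0,\rho]$.

REMARK 2.2. No weaker modulus of continuity can replace the Lipschitz condition. Let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to+\infty$ as $t\to0^+$. In the Euclidean plane, the map $\Phi(s,t)=(1,-\operatorname{sgn}(t)\,\omega(|t|))$ has modulus at most $2\omega$, and $x_0=(-r,0)$ solves (1). For $y=(-\sqrt{r^2-t^2},t)$ with $t>0$ small,
$$\langle\Phi(y),x_0-y\rangle\ge t\omega(t)-t^2/r>0 .$$
Thus there is no strict solution for any $r>0$.

If no uniform estimate of the radius is required, the relevant property of the norm is a local one. Recall that $\Phi$ is *hypomonotone*, with constant $\ell\ge0$, if
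$$\langle\Phi(x)-\Phi(y),x-y\rangle\ge-\ell\|x-y\|^2$$
for all $x,y$ in its domain. Every sum of a monotone map and a Lipschitzian map is hypomonotone.

**THEOREM 2.3.** – *Let $X$ be reflexive and let $f\in X^*\setminus\{0\}$. Each of the following conditions implies the other two:*

$(i)$ *for every $\rho>0$, every continuous hypomonotone $\Phi:B_\rho\to X^*$ with $\Phi(0)=f$ has a strict solution in $B_r$ for all sufficiently small $r>0$;*

$(ii)$ *for every $\Phi:B_1\to X^*$ with property $(R)$ and $\Phi(0)=f$, inequality (2) has a solution for all sufficiently small $r>0$;*

$(iii)$ *in some neighbourhood of $f$, the norm of $X^*$ is Fréchet differentiable with Lipschitzian derivative.*

*If each condition is required for all $f\ne0$, the equivalence holds in every Banach space.*

PROOF. For $c>0$, let $\Gamma_c$ be the set of all $g\in X^*$ for which there is $p(g)\in B_1$ with
$$\langle g,y-p(g)\rangle\ge c\|y-p(g)\|^2\qquad\text{for all }y\in B_1.\tag{8}$$
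In that case $p(g)$ is the only minimum point of $g$ on $B_1$, so $g\ne0$ and $p(g)\in S_1$. We use the auxiliary condition

$(iv)$ $f$ is an interior point of $\Gamma_c$ for some $c>0$.

Its equivalence with $(iii)$ is an instance of the familiar duality between smoothness and quadratic growth (compare [6]). We include the argument.

$(iv)\Rightarrow(iii)$. For $g,g'\in\Gamma_c$, adding two instances of (8) gives $2c\|p(g)-p(g')\|\le\|g-g'\|$. Moreover,
$$0\le\|g'\|-\|g\|+\langle g'-g,p(g)\rangle\le\langle g'-g,p(g)-p(g')\rangle\le\frac{\|g'-g\|^2}{2c}.$$
So, near $f$, the norm has the Lipschitzian derivative $-p$.

$(iii)\Rightarrow(iv)$. Let the derivative be Lipschitzian with constant $\Lambda$ on the closed ball of centre $f$ and radius $2\tau$. We may take $\Lambda\ge2/\tau$. Let $\|g-f\|\le\tau$, and let $p$ minimize $g$ on $B_1$. Then $-p$ is a subgradient of the norm at $g$, hence its derivative. For $y\in B_1\setminus\{p\}$ and $\|v\|\le\tau$,
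$$-\langle g+v,y\rangle\le\|g+v\|\le-\langle g+v,p\rangle+\frac\Lambda2\|v\|^2 .$$
The choice $v=-\Lambda^{-1}\|y-p\|h$, with $h\in J(y-p)$, gives (8) with $c=1/(2\Lambda)$.

$(iv)\Rightarrow(i)$. Let $U\subseteq\Gamma_c$ be a ball centred at $f$, and let $\Phi$ be as in $(i)$, with constant $\ell$. Take $r$ so small that $\Phi(B_r)\subseteq U$ and $r\ell\le c/2$. Then $\Psi(x)=\Phi(rx)$ is hypomonotone on $B_1$ with constant $c/2$.

We adapt the averaging argument of Debrunner and Flor ([5]). Fix $y_1,\dots,y_n\in B_1$. Given weights $\lambda_i\ge0$ with sum $1$, put $g=\sum_i\lambda_i\Psi(y_i)\in U$ and $z=p(g)$. Then
$$\begin{aligned}\sum_i\lambda_i\langle\Psi(y_i),y_i-z\rangle&=\sum_i\lambda_i\langle g,y_i-z\rangle+\frac12\sum_{i,j}\lambda_i\lambda_j\langle\Psi(y_i)-\Psi(y_j),y_i-y_j\rangle\\&\ge c\sum_i\lambda_i\|y_i-z\|^2-\frac c4\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2\ \ge\ 0,\end{aligned}$$
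because $\|y_i-y_j\|^2\le2\|y_i-z\|^2+2\|y_j-z\|^2$. By the separation theorem, the compact convex set
$$\{(\langle\Psi(y_i),y_i-z\rangle)_{i\le n}:z\in B_1\}\subseteq\mathbf R^n$$
meets the non-negative orthant. Since $B_1$ is weakly compact, there is $x^*\in B_1$ with $\langle\Psi(y),y-x^*\rangle\ge0$ for all $y\in B_1$.

Replace $y$ by $x^*+t(y-x^*)$, divide by $t$ and let $t\to0^+$. This shows that $x^*$ minimizes $\Psi(x^*)$ on $B_1$, so $x^*=p(\Psi(x^*))\in S_1$. By (8) and hypomonotonicity,
$$\langle\Psi(x^*),y-x^*\rangle\ge c\|y-x^*\|^2,\qquad\langle\Psi(y),y-x^*\rangle\ge\frac c2\|y-x^*\|^2$$
for all $y\in B_1$. Hence $rx^*$ is a strict solution for $\Phi$ in $B_r$.

$(i)\Rightarrow(ii)$. A map with property $(R)$ is Lipschitzian, hence continuous and hypomonotone.

$(ii)\Rightarrow(iv)$. By homogeneity, assume that $\|f\|=1$. Suppose that $(iv)$ fails. For $n\ge1$, put $r_n=4^{-n}$ and $\varepsilon_n=r_n^n/24$. Choose $g_n\notin\Gamma_{\varepsilon_n}$ with $\|g_n-f\|<\varepsilon_n$, and let $x_n$ minimize $g_n$ on $B_1$. There is $y_n\in B_1$ such that
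$$\langle g_n,y_n-x_n\rangle<\varepsilon_nd_n^2,\qquad d_n:=\|y_n-x_n\|>0.\tag{9}$$
Both $\langle f,x_n\rangle$ and $\langle f,y_n\rangle$ lie in $[-1,-1+6\varepsilon_n]\subseteq[-1,-\frac34]$.

Choose $h_n\in J(y_n-x_n)$. Let $\chi\in C^\infty(\mathbf R)$ be supported in $]-2,-\frac12[$ and equal to $1$ on $[-1,-\frac34]$. Define
$$\Phi(x)=f+\sum_{n=1}^\infty\chi\!\left(\frac{\langle f,x\rangle}{r_n}\right)\left[g_n-f-\varepsilon_n\left\langle h_n,\frac{2x}{r_n}-x_n-y_n\right\rangle h_n\right].$$
Each term is weak-to-norm continuous and vanishes at $0$. For $j\ge0$, the $j$-th derivative of the $n$-th term is bounded on $B_2$ by $C_j\varepsilon_nr_n^{-j-1}$, with $C_j$ independent of $n$. These bounds are summable in $n$. So $\Phi$ has property $(R)$ on $B_1$, and $\Phi(0)=f$.

At $r_nx_n$ and $r_ny_n$, only the $n$-th term contributes, and
$$\Phi(r_nx_n)=g_n+\varepsilon_nd_nh_n,\qquad\Phi(r_ny_n)=g_n-\varepsilon_nd_nh_n .$$
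By (9) and the choice of $x_n$, every $z\in B_1$ satisfies
$$\langle\Phi(r_nx_n),x_n-z\rangle+\langle\Phi(r_ny_n),y_n-z\rangle=\langle g_n,y_n-x_n\rangle+2\langle g_n,x_n-z\rangle-\varepsilon_nd_n^2<0 .$$
Thus (2) has no solution in any of the balls $B_{r_n}$, and $(ii)$ fails.

For the last assertion, it is enough to note that each condition, when required for all $f\ne0$, forces reflexivity. For $(i)$ and $(ii)$, constant maps show that every functional attains its norm, and James's theorem applies. For $(iii)$, use Šmulian's theorem that $X$ is reflexive if the norm of $X^*$ is Fréchet differentiable away from $0$. $\quad\triangle$

REMARK 2.3. Let $2<p<\infty$ and $q=p/(p-1)$. The derivative of $t\mapsto(1+|t|^q)^{1/q}$ is not Lipschitzian near $0$. So the small-ball statement is false in $L^p$, and already in the plane with the $\ell^p$ norm, even for $C^\infty$ maps.

On the other hand, it can be true without uniform convexity. Renorm $X=\ell^2\times\ell^2$ so that the unit ball of $X^*$ is
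$$\left\{(s,t):\ \sum_{n\ge1}\left(s_n^2+t_n^2+s_n^{2n}+t_n^{2n}\right)\le4\right\}.$$
The series defines an even convex $C^\infty$ function with positive radial derivative away from $0$. By the implicit function theorem, the dual norm is $C^\infty$ away from $0$, so $(iii)$ holds for all $f\neq0$. The section of this ball by the $(s_n,t_n)$-plane lies between $[-1,1]^2$ and $2^{1/n}[-1,1]^2$. Hence $X^*$ is not uniformly smooth, and $X$ is not uniformly convex.

We close with a finite-dimensional result that needs no condition on the norm. The price is a null set of values of $\Phi(0)$ and a thin set of radii. Lebesgue outer measure is denoted by $\lambda$.

**THEOREM 2.4.** – *Let $X$ be finite-dimensional, and let $\Psi:B_\rho\to X^*$ be Lipschitzian. For $w\in X^*$, let $E_w$ be the set of all $r\in\,]0,\rho]$ such that $\Psi-w$ has no strict solution in $B_r$. Then, for almost every $w$ and every $\alpha<2$,*
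$$\lambda(E_w\cap\,]0,t])=o(t^\alpha)\qquad\text{as }t\to0^+ .$$

PROOF. Identify $X$ and $X^*$ with $\mathbf R^n$. Let $|\cdot|$ now be the Euclidean norm, and let $D_R$ be the closed Euclidean ball of centre $0$ and radius $R$. We may assume that $\Psi(0)=0$ and that $\Psi$ has been extended to $\mathbf R^n$, with Euclidean Lipschitz constant $L$. Fix $c>L$.

Let $G$ be the set of all $(r,w)\in\,]0,\rho]\times\mathbf R^n$ for which some $x\in B_r$ satisfies
$$\langle\Psi(x)-w,y-x\rangle\ge c|y-x|^2\qquad\text{for all }y\in B_r.\tag{10}$$
This set is relatively closed. A point $x$ satisfying (10) minimizes a non-zero functional on $B_r$, so it lies in $S_r$. Since $c>L$, it is a strict solution for $\Psi-w$.

We estimate the complement of $G$ by a volume argument of Alexandrov–Bakelman–Pucci type (compare Jensen's lemma in the appendix of [4]). Fix $r$ and $R$, and consider the convex function
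$$F(z)=\max_{y\in B_r}\left(\langle z,y\rangle+c|y|^2\right).$$
Let $A(z)\subseteq\partial F(z)$ be the set of maximum points. Put $M(x)=\Psi(x)+2cx$, and form the compact set
$$Z=\{z+M(x):z\in D_R,\ x\in A(z)\}.$$
For $w=z+M(x)$, condition (10) says precisely that $x\in A(z)$. So $\{r\}\times Z\subseteq G$. We claim that
$$\lambda(Z)\ge\lambda(D_R).\tag{11}$$

Suppose first that $\Psi$ is $C^1$. By Alexandrov's theorem ([13], Theorem 13.51), there is a Borel set $\Omega\subseteq D_R$ of full measure on which $\nabla F$ exists and is differentiable relative to $\Omega$, with a symmetric positive semidefinite derivative $S$. The map $V(z)=z+M(\nabla F(z))$ sends $\Omega$ into $Z$.

This map is injective. Indeed, if $V(z)=V(z')$, $x=\nabla F(z)$ and $x'=\nabla F(z')$, then
$$0\le\langle z-z',x-x'\rangle=-\langle M(x)-M(x'),x-x'\rangle\le-c|x-x'|^2,$$
so $x=x'$ and $z=z'$. The Jacobian of $V$ is $\det(I+M'S)=\det N$, where $N=I+S^{1/2}M'S^{1/2}$. Since $\langle Nv,v\rangle\ge|v|^2$ for all $v$, we have $|\det N|\ge1$. The set $\Omega$ is a countable union of measurable sets on which $V$ is Lipschitzian, so the area formula ([7], 3.1.8 and 3.2.5) gives $\lambda(V(\Omega))=\int_\Omega|\det N|$. This proves (11) when $\Psi$ is $C^1$.

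In general, the mollifications of $\Psi$ have Lipschitz constant $L$ and converge uniformly. The sets built from them eventually lie in any given neighbourhood of the compact set $Z$, and (11) follows.

Since $M(0)=0$, we have $Z\subseteq D_{R+Cr}$, with $C$ independent of $r$. Hence
$$\lambda(\{w\in D_R:(r,w)\notin G\})\le\lambda(D_{R+Cr})-\lambda(D_R)\le C_R\,r,$$
with $C_R$ independent of $r\in\,]0,\rho]$.

Put $E'_w=\{r\in\,]0,\rho]:(r,w)\notin G\}$, which contains $E_w$. For $0<\alpha<2$, Tonelli's theorem shows that $\int_{E'_w}r^{-\alpha}\,dr<+\infty$ for almost every $w\in D_R$. For such $w$,
$$\lambda(E_w\cap\,]0,t])\le t^\alpha\int_{E'_w\cap\,]0,t]}r^{-\alpha}\,dr=o(t^\alpha).$$
It remains to let $R\to+\infty$ and $\alpha\to2$ along sequences. $\quad\triangle$
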